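# The Round Complexity of Private Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $T$ adaptive rounds of private measurements can recover an $r$-dimensional subspace of $\mathbb R^D$ from $N$ points that include outliers. We treat all locally private protocols, for which we put $n=N\varepsilon^2$, and all one-pass protocols that release sums with Gaussian noise, for which $n=N^2\varepsilon^2$. For every fixed outlier fraction in $(0,1/2)$, the minimax error is of order $n^{-T/(r-1)}$. Without outliers it is of order $n^{-T/\min(r-1,2)}$, and we find the whole transition between these rates. A lower bound with absolute constants shows that, in high dimension, no such protocol improves on the round count of a linearly convergent method by more than a doubly logarithmic factor. With unlimited rounds, few outliers and $D\ge 2r$, local privacy requires $\Theta(r^2D\log(1/\alpha)/\varepsilon^2)$ points for error $\alpha$.

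## 1 Introduction

*Outlier-robust PCA* (ORPCA) asks for a low-dimensional subspace that contains most of a dataset. When the inliers lie exactly on the subspace, sampling error does not limit the accuracy, and privacy can be unusually cheap. Maunu, Yu and Lerman [15] showed that noisy stochastic gradient descent on the Grassmannian converges linearly under a stability condition. They deduced a private error that decays exponentially in a power of the sample size, and they left lower bounds open.

This accuracy comes from iteration, and each iteration is a round of interaction with the data. A round could measure much more than a gradient: it could return a Hessian, a histogram, or a sketch of any dimension. It is natural to ask whether such measurements give faster convergence, or remove the need to iterate.

We answer this question with matching upper and lower bounds. Every additional round improves the minimax exponent by the same amount. Outliers reduce that amount from at least $1/2$ to $1/(r-1)$. In high dimension they make additional data almost useless as a substitute for additional rounds.

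### 1.1 Background

Let $2\le r<D$, and let $L_\star$ belong to the Grassmannian $G(D,r)$. An *inlier law* is the law of $g/\|g\|$, where $g\sim\mathcal N(0,\Sigma)$ and $\Sigma$ has range $L_\star$. Its condition number is the ratio of the extreme nonzero eigenvalues of $\Sigma$. We call
$$P=(1-\eta)P_{\rm in}+\eta P_{\rm out}$$
*admissible* if $P_{\rm in}$ is an inlier law with condition number at most 2. Here $0\le\eta<1/2$, and $P_{\rm out}$ is an arbitrary law on the sphere $S^{D-1}$. Each of $N$ users holds an independent point $x_i\sim P$. We fix $0<\varepsilon\le1$ and study two models.

**Local protocols** ($n=N\varepsilon^2$). In round $t$, the users independently send messages $z_{t,i}$ from a countable set, with probabilities $q_{t,i}(z\mid x_i,M_{t-1})$. The transcript $M_{t-1}$ consists of public randomness and all earlier messages. A user may speak in every round. Privacy means that the likelihood $\ell_i(x;M_t)=\prod_{\tau\le t}q_{\tau,i}(z_{\tau,i}\mid x,M_{\tau-1})$ satisfies
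$$\ell_i(x;M_t)\le e^\varepsilon\ell_i(x';M_t)\qquad\text{for all }i,x,x',t,M_t. \tag{1.1}$$

**Noisy-sum protocols** ($n=N^2\varepsilon^2$). The users are divided in advance into $T$ disjoint batches. In round $t$, the analyst uses the past to choose a map $\psi_t$ from $S^{D-1}$ into the unit ball of any Euclidean space. A curator releases
$$\sum_{i\in\text{batch }t}\psi_t(x_i)+W_t/\varepsilon,\qquad W_t\sim\mathcal N(0,I).$$
This is the Gaussian mechanism. It includes the one-pass form of the private minibatch method of [15], whose individual gradients have norm at most one.

In either model, the *minimax error* $\alpha^*$ is the infimum of those $\alpha$ for which some $T$-round protocol outputs $\hat L$ with $d(\hat L,L_\star)\le\alpha$, with probability at least $2/3$ under every admissible law. Here $d$ is the sine of the largest principal angle.

### 1.2 Contributions

1. We determine $\alpha^*$ as a function of $n$ and $\eta$, up to constants, for every fixed $r$, $D$ and $T$ in both models (Theorem 1).
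2. We prove a lower bound with absolute constants (Theorem 2). It shows that error $\alpha$ can require $\Omega(\log(1/\alpha)/\log\log(1/\alpha))$ rounds even with superpolynomially many users, in a regime where this count is tight (Corollary 1).
3. We find the sample complexity of local protocols with unlimited interaction, including its dependence on both dimensions (Theorem 3).
4. We deduce the same round lower bound for private convex Lipschitz optimization (Corollary 2).

### 1.3 Review of Directly Related Work

ORPCA is surveyed in [13]. An unrestricted trusted curator can recover the subspace exactly [19], and approximate versions of that problem are studied in [21]. Non-interactive locally private PCA is studied in [22], and contamination under local privacy in [14].

Interaction is known to help under local privacy for specially constructed problems [10, 12], and one round can be worse than two in natural estimation problems [1, 3]. Smith, Thakurta and Upadhyay [20] asked how much interaction private convex learning needs, and proved lower bounds for methods that query the loss near chosen points. Daniely and Feldman [6] and Dagan and Feldman [4] proved lower bounds for arbitrary protocols with one round. We do not know of an earlier fixed-dimensional estimation problem whose minimax exponent is shown to increase with every round. General lower bounds for unlimited interaction appear in [8, 9], and related memory lower bounds for linear systems appear in [5, 18].

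We build on several known ideas. Our protocols use the randomizer of [8], private histograms [2], and recursive preconditioning [11]. The lower bound is a form of round elimination [16]. Using contamination to cancel the low-order part of a signal is standard for statistical queries [7], and moment matching also underlies [4]. The gain of $(r-1)/2$ derivatives by the Radon transform is classical [17]. Our main new ingredient is a single contamination law that performs such a cancellation at $T$ scales simultaneously.

### 1.4 Notation

We write $\Pi_L$ for the orthogonal projector onto $L$, so that $d(L,L')=\|\Pi_L-\Pi_{L'}\|$, and we write $Pf=\int f\,dP$. Matrices carry the operator norm, and signed measures carry the total variation norm. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

## 2 Protocols for Private Subspace Recovery

Section 2.1 describes the measurement made in one round. Section 2.2 shows how to compose rounds, and Section 2.3 gives two one-round estimators.

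### 2.1 Private Sketches

Consider one round with $N'$ users and empirical law $\hat P$. Let $n'$ be $N'\varepsilon^2$ or $N'^2\varepsilon^2$, according to the model.

**Lemma 1.** *If $\|\psi\|\le1$, one round produces a vector $S$ such that, for every fixed $\phi$ and $\lambda>0$,*
$$\Pr\big(|\langle S-\hat P\psi,\phi\rangle|>\lambda\|\phi\|\big)\le2e^{-cn'\lambda^2}.$$
*In the local model each user sends one bit, and the bound also holds with $P$ in place of $\hat P$.*

### 2.2 Rescaling

For $\tilde L\in G(D,r)$ and $0<s\le1$, put $A(\tilde L,s)=\Pi_{\tilde L}+s^{-1}(I-\Pi_{\tilde L})$.

**Lemma 2.** *Suppose $d(\tilde L,L_\star)\le s$, and let $A=A(\tilde L,s)$. The map $x\mapsto Ax/\|Ax\|$ sends an inlier law on $L_\star$ to an inlier law on $AL_\star$, and at most doubles its condition number. If $d(L',AL_\star)\le\rho\le1/6$, then $d(A^{-1}L',L_\star)\le4\rho s$.*

Suppose a one-round estimator has error $\rho\le1/6$, with failure probability $1/(3T)$, whenever the condition number is at most 4. Start from $s=1$. In each round, apply the estimator to a fresh batch rescaled around the current estimate, and replace $s$ by $4\rho s$. This gives
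$$\alpha^*\le(4\rho)^T. \tag{2.1}$$

### 2.3 Two One-Round Estimators

The *PCA estimator* sketches $\psi(x)=xx^\top$ and returns the top $r$-dimensional eigenspace of the symmetrized sketch.

The *tube estimator* has a resolution $h=2^{-J}$ and a constant $C_0\ge1$. For $0\le j\le J$, let $h_j=2^{-j}$ and partition $\mathbb R^D$ into cubes of diameter $h_j$. Let $e_j(x)$ be the basis vector indexed by the cube containing $x$, and let $o(x)$ be the center of the finest such cube. Fix a maximal $h_j$-separated set $\mathcal G_j\subset G(D,r)$. The tube $\mathcal T_j(L,k)$ is the union of the level-$j$ cubes that contain a unit vector within distance $kh_j$ of $L$.

With $p_j=2^{-3-(J-j)/2}$, the estimator sketches
$$\psi(x)=\Big(\sqrt{p_1}\,e_1(x),\ \dots,\ \sqrt{p_J}\,e_J(x),\ \tfrac12e_J(x)\otimes\big(1,\tfrac{x-o(x)}h\big)^{\otimes2}\Big),$$
which has norm at most one. Both steps below use this single sketch.

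1. Fix $L_0\in\mathcal G_0$. For $j=1,\dots,J$, let $L_j$ maximize the estimated mass of $\mathcal T_j(L,1)$ over $L\in\mathcal G_j$ with $d(L,L_{j-1})\le3C_0h_j$.
2. Let $A=A(L_J,\min(C_0h,1))$. Estimate the second-moment matrix of $\mathbf 1_{\mathcal T_J(L_J,C_0)}(x)Ax$, and let $L'$ be its top $r$-dimensional eigenspace.

The output is $L_J$ or $A^{-1}L'$, according to a rule that depends only on the parameters and is given in Appendix A.2.

## 3 Theory

We first state the minimax rate, then a lower bound that is uniform in all parameters, and finally the result for unlimited interaction. Proofs are in the supplementary material.

### 3.1 The Minimax Rate

**Theorem 1.** *Fix $2\le r<D$, $T\ge1$ and $\eta_0<1/2$. In both models, for all $n\ge1$ and $0\le\eta\le\eta_0$,*
$$c\rho_*^T\le\alpha^*\le C\rho_*^T,\qquad
\rho_*=\begin{cases}n^{-1},&r=2,\\[2pt] n^{-1/2}\,(1+\eta^2n)^{\frac12-\frac1{r-1}},&r\ge3.\end{cases}$$
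*The constants depend only on $D,T,\eta_0$. In particular, for each fixed $\eta>0$,*
$$\alpha^*\asymp n^{-T/(r-1)}.$$

Thus outliers do not affect the rate when $r\le3$. For $r\ge4$, they begin to matter at $\eta\asymp n^{-1/2}$.

The exponent has a geometric meaning. A tube of width $h$ around the inliers consists of about $h^{-(r-1)}$ cubes, so a sketch can measure its mass when $nh^{r-1}$ is large. The lower bound shows that no other measurement sees finer detail, and that outliers can erase the information that coarser measurements carry about that detail.

### 3.2 The Limits of Acceleration

**Theorem 2.** *In both models, for all $2\le r<D$, $T\ge1$ and $0<\eta<1/2$,*
$$\alpha^*\ge\left(\frac{c\,\eta}{T\,\Lambda^{1/(r-1)}\log\Lambda}\right)^T,\qquad\Lambda=CT^4(1+n).$$
*In particular, if $\log(1+n)\le r$, then*
$$\alpha^*\ge\left(\frac{c\,\eta}{T^6\log(2+n)}\right)^T. \tag{3.1}$$

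Until the number of users is exponential in $r$, it enters this bound on the contraction per round only through its logarithm.

### 3.3 Unlimited Interaction

**Theorem 3.** *For local protocols, all $2\le r<D$, $T\ge1$ and $0\le\eta<1/2$,*
$$c\exp\left(-\frac{Cn}{r^2(D-r)}\right)\le\alpha^*\le\left[Cr\left(\eta+\sqrt{\frac{T(D+\log T)}n}\right)\right]^T.$$
*Hence, if $D\ge2r$, $\eta\le c/r$ and $\exp(-e^D)\le\alpha\le c$, then $\Theta(r^2D\log(1/\alpha)/\varepsilon^2)$ users are necessary and sufficient for error $\alpha$. The upper bound uses $O(\log(1/\alpha))$ rounds.*

Combining Theorems 2 and 3 gives a tight round count.

**Corollary 1.** *Let $\alpha\to0$, $r=\lceil\log^2(1/\alpha)\rceil$, $D=2r$ and $\eta=r^{-2}$. For every $n$ with $r^6\le n\le e^r-1$, the number of rounds that a local protocol needs for error $\alpha$ is*
$$\Theta\left(\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\right).$$
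*If instead $\eta=0$, one round suffices once $n\ge Cr^3/\alpha^2$.*

## 4 Application: Private Convex Optimization

Our hard instances are also instances of least absolute deviations regression. Each user holds $(u,y)\in S^{r-1}\times[-1,1]$, and the goal is to minimize $\mathbb E|\langle u,w\rangle-y|$ over $\|w\|\le1$. This loss is convex and 1-Lipschitz.

**Corollary 2.** *Let $r=\lceil\log^2(1/\alpha)\rceil$ and $n\le e^r-1$. In either model, a protocol that attains excess risk $\alpha$ with probability $2/3$ for every data law needs $\Omega(\log(1/\alpha)/\log\log(1/\alpha))$ rounds as $\alpha\to0$.*

In particular, no constant number of rounds permits locally private convex Lipschitz optimization with $\mathrm{poly}(r,1/\alpha)$ users.

## 5 Conclusion

We have determined the tradeoff between rounds, data and accuracy for two standard forms of private ORPCA. In high dimension, outliers force nearly as many rounds as a linearly convergent method uses.

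The results have four main limitations. First, the constants in Theorem 1 depend on $D$ and $T$, and the tube estimator is efficient only in fixed dimension. The PCA estimator runs in polynomial time but needs $\eta\lesssim1/r$. Second, our noisy-sum bounds use disjoint batches. They do not cover the full-batch or resampled methods of [15], although our local bounds do allow users to be queried repeatedly. Third, the local bounds concern pure differential privacy. Finally, the upper bounds assume noiseless inliers.

## References

[1] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[2] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[3] C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. Ann. Statist., 2023.

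[4] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[5] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[6] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.

[7] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[8] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[9] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[10] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[11] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.

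[12] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[13] G. Lerman, T. Maunu. An overview of robust subspace recovery. Proc. IEEE, 2018.

[14] M. Li, T. Berrett, Y. Yu. On robustness and local differential privacy. Ann. Statist., 2023.

[15] T. Maunu, C. Yu, G. Lerman. Stochastic and private nonconvex outlier-robust PCA. arXiv:2203.09276.

[16] P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[17] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

[18] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[19] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.

[20] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.

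[21] E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.

[22] D. Wang, J. Xu. Principal component analysis in the local differential privacy model. Theoret. Comput. Sci., 2020.

# Supplementary Material

## A Upper Bounds

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In the noisy-sum model, divide the released vector by $N'$.

In the local model, let $g_i$ be public standard Gaussian vectors and let $\tau=\tanh(\varepsilon/2)$. User $i$ sends $z_i\in\{\pm1\}$ with mean $\tau\|\psi(x_i)\|\operatorname{sign}\langle g_i,\psi(x_i)\rangle$. This is private because $(1+\tau)/(1-\tau)=e^\varepsilon$. Put
$$S=\frac{\sqrt{\pi/2}}{\tau N'}\sum_iz_ig_i.$$
We have $\mathbb E[z_ig_i\mid x_i]=\tau\sqrt{2/\pi}\,\psi(x_i)$ and $|z_i\langle g_i,\phi\rangle|=|\langle g_i,\phi\rangle|$. The sub-Gaussian Hoeffding inequality, with or without conditioning on the data, gives both claims. ∎

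*Proof of Lemma 2.* Every unit $v\in L_\star$ satisfies $1\le\|Av\|^2\le2$, which proves the first claim.

Write a unit vector $w\in L'$ as $Av+e$, where $v\in L_\star$, $e\perp AL_\star$ and $\|e\|\le\rho$. Then
$$\|A^{-1}w\|\ge\sqrt{(1-\rho^2)/2}-\rho\ge\tfrac12.$$
Also, the distance from $A^{-1}w$ to $L_\star$ is
$$\|(I-\Pi_{L_\star})A^{-1}e\|\le\big(\|(I-\Pi_{L_\star})\Pi_{\tilde L}\|+s\big)\rho\le2s\rho.$$
Dividing proves the second claim. ∎

### A.2 The Upper Bound in Theorem 1

An inlier with condition number at most 4 can be written as $Bu/\|Bu\|$, where $u$ is uniform on $S^{r-1}$ and the singular values of $B$ lie in $[1,2]$. It follows that
$$\lambda_r(P_{\rm in}[xx^\top])\ge\frac1{4r},\qquad P_{\rm in}\big(\operatorname{dist}(x,L)\le t\big)\le\frac{C\sqrt r\,t}{d(L,L_\star)}. \tag{A.1}$$
For the second bound, take a unit $w\perp L$ with $\|\Pi_{L_\star}w\|=d(L,L_\star)$, and use $\operatorname{dist}(x,L)\ge|\langle B^\top w,u\rangle|/2$.

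We use the Davis–Kahan theorem in the following form. If $M\succeq0$ has rank $r$ and $E$ is symmetric, the top $r$-dimensional eigenspace of $M+E$ is within $2\|E\|/\lambda_r(M)$ of the range of $M$.

**Lemma 3.** *Fix $\beta>0$, and let constants depend on $D,\eta_0,\beta$. Suppose the condition number is at most 4 and $n'h^{r-1}\ge C_1$. With probability at least $1-\beta$, the tube estimator has error at most*
$$Ch\min\{1,\ \eta+(n'h^{r-1})^{-1/2}\}.$$

*Proof.* **Step 1.** Put $\tau=(1-2\eta_0)/4$. Let $\mathcal G_j'$ consist of the members of $\mathcal G_j$ within $5C_0h_j$ of $L_\star$. This is a deterministic set of bounded size.

A tube at level $j$ contains at most $Ch_j^{-(r-1)}$ cubes. By Lemma 1, the estimate of its empirical mass has error above $\tau/2$ with probability at most
$$2\exp(-cn'p_jh_j^{r-1})\le2\exp(-cC_12^{(J-j)/2}).$$
Its empirical and true masses differ by more than $\tau/2$ with probability at most $2e^{-cN'}$. We have $J\le\log_2n'$ and $N'\ge\sqrt{n'}$. Thus, for large $C_1$, with probability $1-\beta/2$ the estimated mass of $\mathcal T_j(L,1)$ is within $\tau$ of its true mass for all $j$ and all $L\in\mathcal G'_j$.

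On this event we show by induction that $d(L_j,L_\star)\le C_0h_j$. This holds for $j=0$. Given the claim for $j-1$, all candidates at level $j$ belong to $\mathcal G_j'$. One candidate is within $h_j$ of $L_\star$, and its tube has mass at least $1-\eta$. The chosen tube therefore has inlier probability at least $1-2\eta-2\tau\ge2\tau$.

Every point of that tube is within $2h_j$ of $L_j$. By (A.1), $d(L_j,L_\star)\le C\sqrt r\,h_j/\tau$ with an absolute $C$. Taking $C_0=C\sqrt r/\tau$ closes the induction.

**Step 2.** The tube $\mathcal T=\mathcal T_J(L_J,C_0)$ contains every inlier. On each of its cubes,
$$Ax=A\,o(x)+(hA)\frac{x-o(x)}h,\qquad\|A\,o(x)\|\le C,\quad\|hA\|\le1.$$
Hence each entry of $\mathbf 1_{\mathcal T}(x)(Ax)(Ax)^\top$ equals $\langle\psi(x),\phi\rangle$ for some $\phi$ with $\|\phi\|^2\le Ch^{-(r-1)}$.

The following three facts hold together with probability $1-\beta/2$:

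- The sketch estimates the empirical mean of this matrix within $C(n'h^{r-1})^{-1/2}$. This uses Lemma 1 and a union bound over $L_J\in\mathcal G_J'$.
- The empirical outlier fraction is at most $C\eta$, by Markov's inequality.
- The inliers contribute a matrix with range $AL_\star$ and $r$th eigenvalue at least $1/(16r)$. This uses (A.1), concentration of their unscaled second moment, and $A\succeq I$.

Davis–Kahan now gives $d(L',AL_\star)\le\zeta:=C(\eta+(n'h^{r-1})^{-1/2})$. If $\zeta\le1/6$, output $A^{-1}L'$, which has error at most $4C_0h\zeta$ by Lemma 2. Otherwise output $L_J$. ∎

Take $N'=\lfloor N/T\rfloor$ and $\beta=1/(3T)$. We may assume that $n$ is large and $\rho_*$ is small, since otherwise $\alpha^*\le1$ suffices. Then $n'\asymp n$.

For $r=2$, choose $h=C_1/n'$. For $r\ge3$, choose
$$h=\min\{1,(C_1/(\eta^2n'))^{1/(r-1)}\},$$
with $h=1$ if $\eta=0$. Round $h$ up to a power of two. In each case Lemma 3 gives error at most $C\rho_*$, and (2.1) finishes the proof. ∎

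### A.3 The Upper Bound in Theorem 3

Apply Lemma 1 to $\phi=vv^\top$, with $v$ ranging over a $1/4$-net of the sphere. With probability $1-1/(3T)$, the symmetrized PCA sketch is within $C\sqrt{(D+\log T)/n'}$ of $P[xx^\top]$. The outliers contribute a matrix of norm at most $\eta$. By (A.1) and Davis–Kahan, the one-round error is at most
$$Cr\big(\eta+\sqrt{(D+\log T)/n'}\big).$$
Use (2.1) with $N'=\lfloor N/T\rfloor$. If $N<T$ or this error exceeds $1/6$, the claimed bound is trivial after enlarging $C$. ∎

## B Lower Bounds

For $\Theta\in\mathbb R^{r\times(D-r)}$, let $L_\Theta=\{(v,\Theta^\top v):v\in\mathbb R^r\}$. If $u$ is uniform on $S^{r-1}$, the normalization of $(u,\Theta^\top u)$ has an inlier law $P_\Theta$ on $L_\Theta$. Its condition number is at most 2 when $\|\Theta\|\le1$. For $\|\Theta\|,\|\Theta'\|\le1$,
$$d(L_\Theta,L_{\Theta'})\ge\|\Theta-\Theta'\|/2. \tag{B.1}$$
Indeed, for unit $v$ the point $(v,\Theta^\top v)$ has norm at most $\sqrt2$, and its distance from $L_{\Theta'}$ is at least $\|(\Theta-\Theta')^\top v\|/\sqrt2$. A subspace estimate with error $\alpha$ therefore gives an estimate of $\Theta$ with error $4\alpha$.

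We also use the volume bound
$$\sup_v\Pr(\|g-v\|\le\lambda\sqrt p)\le(e\lambda^2)^{p/2},\qquad g\sim\mathcal N(0,I_p). \tag{B.2}$$

In Sections B.1–B.5, only the first column $\theta$ of $\Theta$ is nonzero. We identify $(u,y)\in S^{r-1}\times\mathbb R$ with the normalization of $(u,y,0)$.

### B.1 Round Elimination

Let $0<\rho\le1/2$, and let $\xi_0,\dots,\xi_T$ be independent standard Gaussian vectors in $\mathbb R^r$. Put
$$s_t=\frac{\rho^t}{10\sqrt r},\qquad\theta_t=\sum_{j=0}^ts_j\xi_j.$$
Markov's inequality gives $\Pr(\|\theta_T\|>1)\le1/75$.

**Lemma 4.** *Let $P_t$ be a probability law determined by $\xi_0,\dots,\xi_t$, for $0\le t\le T$. Let $\mathcal E$ be an event determined by the $\xi_j$, with $\Pr(\mathcal E)\ge9/10$. Suppose that*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|P_Tf-P_{t-1}f\|^2\big]\le\Delta \tag{B.3}$$
*for every $1\le t\le T$ and every map $f$ into the unit ball of a separable Hilbert space, where $f$ may depend on $\xi_0,\dots,\xi_{t-2}$.*

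*If $Tn\Delta\le c_1$, no $T$-round protocol with data law $P_T$ estimates $\theta_T$ within $\rho^T/100$ with overall probability $0.6$ or more. If also $P_T$ is admissible with subspace $L_{\theta_T}$ whenever $\|\theta_T\|\le1$, then $\alpha^*\ge\rho^T/400$.*

*Proof.* We compare the real transcript $M$ with an artificial transcript $M'$ whose round $t$ is generated from $P_{t-1}$. Its history before round $t$ depends only on $\xi_0,\dots,\xi_{t-2}$ and independent randomness. Thus (B.3) applies to any $f$ chosen from that history.

**Local protocols.** Fix a round, a user, a history and a reference point $x_0$. Set $q(z)=q_{t,i}(z\mid x_0,M_{t-1})$ and, for $q(z)>0$,
$$g(x)=\frac{\ell_i(x;M_{t-1})}{\ell_i(x_0;M_{t-1})},\qquad g_z(x)=g(x)\frac{q_{t,i}(z\mid x,M_{t-1})}{q(z)}.$$
By (1.1), these functions take values in $[e^{-\varepsilon},e^\varepsilon]$.

The likelihood of a history factors over users. Under a data law $P$, the next messages are therefore conditionally independent, and this user sends $z$ with probability
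$$\pi_P(z)=q(z)\,Pg_z/Pg.$$
We generate round $t$ of $M'$ from the laws $\pi_{P_{t-1}}$.

Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\pi_{P'}\|\pi_P)\le C\sum_zq(z)\big[((P-P')g_z)^2+((P-P')g)^2\big]\le C\varepsilon^2\|(P-P')f\|^2,$$
where
$$f=\frac1{3\varepsilon}\Big(g-1,\ \big(\sqrt{q(z)}\,(g_z-1)\big)_z\Big)$$
has norm at most one.

Condition on $\xi$ and apply the chain rule to $\mathrm{KL}(M'\|M)$. Its expectations are taken under the artificial history, so (B.3) gives $\mathbb E[\mathbf 1_{\mathcal E}\mathrm{KL}]\le CNT\varepsilon^2\Delta$. By Pinsker's inequality,
$$\mathrm{TV}\big((\xi,M),(\xi,M')\big)\le\tfrac1{10}+C\sqrt{Tn\Delta}. \tag{B.4}$$

**Noisy-sum protocols.** Generate $M'$ by drawing batch $t$ from $P_{t-1}$. Relative to the law of $W$, the density of $\varepsilon\psi(x)+W$ is $1+2\varepsilon f(x)$, where
$$f(x)=\frac{\exp(\varepsilon\langle W,\psi(x)\rangle-\varepsilon^2\|\psi(x)\|^2/2)-1}{2\varepsilon}.$$
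As an element of $L^2(W)$, this satisfies $\|f(x)\|^2\le(e^{\varepsilon^2}-1)/(4\varepsilon^2)\le1$.

Changing one user's law from $P_T$ to $P_{t-1}$ thus changes the released sum by at most $\varepsilon\|P_Tf-P_{t-1}f\|$ in total variation. Adding the other users' independent terms cannot increase this distance. Change the users one at a time, and couple the transcripts until they first disagree. The resulting distance is at most $1/10+N\varepsilon\sqrt\Delta$, so (B.4) holds again.

**Conclusion.** For small $c_1$, the right side of (B.4) is at most $1/2$. The vector $\xi_T$ is independent of $(M',\theta_{T-1})$, and $\rho^T/100=s_T\sqrt r/10$. By (B.2), an estimator based on $M'$ succeeds with probability at most $e/100$. An estimator based on $M$ therefore succeeds with probability below $0.53$. The last claim follows from (B.1), since $\frac23\cdot\frac{74}{75}>0.6$. ∎

### B.2 The Lower Bound Without Outliers

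Let $P_T$ be the inlier law for $\theta_T$, and put $P_t=\mathbb E[P_T\mid\xi_0,\dots,\xi_t]$. Condition on $\xi_0,\dots,\xi_{t-2}$. Then $\theta_T=\bar\theta+\sigma g$ for a standard Gaussian vector $g$. Corresponding coordinates of $g$ and $\xi_{t-1}$ have squared correlation $\lambda\ge1-\rho^2$.

We can write
$$P_Tf=F(g)=\mathbb E_u\varphi_u(\langle u,g\rangle),\qquad\|\varphi_u\|\le1.$$
Let $c_k(u)$ be the coefficients of $\varphi_u$ in the orthonormal Hermite basis. The degree-$k$ Hermite component of $F$ satisfies
$$\mathbb E\|F_k\|^2=\mathbb E_{u,u'}\big[\langle u,u'\rangle^k\langle c_k(u),c_k(u')\rangle\big]\le m_k\,\mathbb E_u\|c_k(u)\|^2,$$
where $m_k=\mathbb E|u_1|^k$. Since $\sum_k\|c_k(u)\|^2\le1$,
$$\mathbb E\|P_Tf-P_{t-1}f\|^2=\sum_{k\ge1}(1-\lambda^k)\,\mathbb E\|F_k\|^2\le\sup_{k\ge1}\min(k\rho^2,1)\,m_k.$$

For $r\ge3$ we have $m_k\le1/(k+1)$, so (B.3) holds with $\Delta=\rho^2$. For $r=2$ we have $m_k\le k^{-1/2}$, so it holds with $\Delta=\rho$. Lemma 4 applies with $\rho=c(Tn)^{-1/2}$ and $\rho=c(Tn)^{-1}$, respectively.

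A law without outliers is admissible for every $\eta$. This proves the lower bound in Theorem 1 when $r\le3$ or $\eta^2n\le1$.

### B.3 A Smoothing Lemma

Fix an even Schwartz function $K$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_h(y)=K(y/h)/h$. Fourier inversion gives
$$(1+y^2)|g(y)|\le\|\hat g\|_1+\|\hat g''\| \tag{B.5}$$
whenever $\hat g$ is integrable and its distributional second derivative is a finite measure.

**Lemma 5.** *Let $\theta\sim\mathcal N(\bar\theta,s^2I_r)$. Let $H_u$, $u\in S^{r-1}$, be signed measures on $\mathbb R$ that do not depend on $\theta$. Suppose $\|H_u\|\le M$ and $\hat H_u=0$ on $[-\Omega/s,\Omega/s]$. For every Hilbert-valued $f$ with $\|f\|\le1$,*
$$\mathbb E_\theta\Big\|\mathbb E_u\int f(u,\langle u,\theta\rangle+v)\,H_u(dv)\Big\|^2\le CM^2\Big(1+\frac{\Omega^2}{16(r-1)}\Big)^{-(r-1)/2}.$$

*Proof.* Rescale so that $s=\Omega$. Let $\gamma_V$ be the centered Gaussian density with variance $V$. We claim that
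$$\|\gamma_V-\gamma_V*K_2\|_1\le Ce^{-V/16}.$$
This is immediate for $V\le1$. For $V\ge1$ it follows from (B.5), because the Fourier transform $e^{-V\omega^2/2}(1-\hat K(2\omega))$ vanishes on $[-1/2,1/2]$. Since $H_u*K_2=0$, we obtain $\|H_u*\gamma_V\|\le CMe^{-V/16}$.

Put $g_u(y)=\int f(u,y+v)H_u(dv)$, so that $\|g_u\|\le M$. The quantity to bound equals
$$\mathbb E_{u,u'}\mathbb E_\theta\big\langle g_u(\langle u,\theta\rangle),\,g_{u'}(\langle u',\theta\rangle)\big\rangle.$$
Given $u,u'$ and $\langle u,\theta\rangle$, the variable $\langle u',\theta\rangle$ is Gaussian with variance $\Omega^2Z$, where $Z=1-\langle u,u'\rangle^2$. The displayed quantity is therefore at most $CM^2\,\mathbb Ee^{-\lambda Z}$, with $\lambda=\Omega^2/16$.

Let $p=(r-1)/2$. The law of $Z$ is $\mathrm{Beta}(p,1/2)$, which stochastically dominates $\mathrm{Beta}(p,1)$. Thus $\Pr(Z\le z)\le\min(z,1)^p$. Using $e^{-\lambda z/2}\le(1+\lambda z/(2p))^{-p}$, we get
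$$\mathbb Ee^{-\lambda Z}\le\int_0^\infty\lambda e^{-\lambda z/2}\Big(\frac{\min(z,1)}{1+\lambda z/(2p)}\Big)^pdz\le2\Big(1+\frac\lambda{2p}\Big)^{-p}.\qquad∎$$

### B.4 Outliers at Every Scale

We now construct laws whose successive differences contain only high frequencies in $y$. Fix $\Omega,b\ge1$ and set
$$a=\frac\eta{T+1},\qquad w_t=1-(t+1)a,\qquad h_t=\frac{s_t}\Omega,\qquad y_t=\langle u,\theta_t\rangle.$$
Let $R_h(y)=h/(\pi(h^2+y^2))$ be the Cauchy density. For each $u$, define signed measures on $\mathbb R$ by
$$B_t=w_t\delta_{y_t}+aR_{h_t}(\cdot-y_t),\qquad\Gamma_t=B_t-w_{t-1}\delta_{y_{t-1}},$$
$$\mu_0=B_0,\qquad\mu_t=\mu_{t-1}+\Gamma_t-\Gamma_t*K_{h_{t-1}}.$$
Each step moves the main atom and cancels the low frequencies of that move. Every $\Gamma_t$ has mass zero, so every $\mu_t$ has mass one. By induction,
$$\mu_t=B_t+\sum_{j=1}^t\Big[aR_{h_{j-1}}(\cdot-y_{j-1})-\Gamma_j*K_{h_{j-1}}\Big]. \tag{B.6}$$
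The next lemma shows that the Cauchy terms keep this measure nonnegative.

**Lemma 6.** *If $h\ge\max(|y_t-y_{t-1}|,h_t)$, then pointwise*
$$|\Gamma_t*K_h|\le C\,\frac{|y_t-y_{t-1}|+ah_t}h\,R_h(\cdot-y_{t-1}).$$

*Proof.* Translate and rescale so that $y_{t-1}=0$ and $h=1$. The Fourier transform of $\Gamma_t*K$ is $\hat KG$, where
$$G(\omega)=(w_t+ae^{-h_t|\omega|})e^{-iy_t\omega}-w_t-a.$$
On $[-2,2]\setminus\{0\}$, the functions $G,G',G''$ are bounded by $C(|y_t|+ah_t)$. At zero, $G$ is continuous and $G'$ has a jump of size $2ah_t$. Apply (B.5). ∎

Call $u$ *$t$-good* if $|\langle u,\xi_j\rangle|\le b$ for $1\le j\le t$. In that case $|y_j-y_{j-1}|/h_{j-1}\le b\rho\Omega$ and $h_j/h_{j-1}=\rho$. Suppose that
$$b\rho\Omega\le c_0a \tag{B.7}$$
for a small absolute constant $c_0$. Then Lemma 6 makes every bracket in (B.6) nonnegative. For $t$-good $u$, the measure $\mu_t$ is therefore a probability measure, and $\mu_t\ge w_t\delta_{y_t}$.

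Define $P_t$ by drawing $u$ uniformly, and then taking $y\sim\mu_t$ if $u$ is $t$-good and $y=y_t$ otherwise. This law depends only on $\xi_0,\dots,\xi_t$. Since $w_T=1-\eta$, the law $P_T$ is admissible whenever $\|\theta_T\|\le1$.

For a fixed round $t$, let $H_u$ be the translate by $-y_{t-1}$ of
$$\mu_T-\mu_{t-1}=\sum_{j=t}^T(\Gamma_j-\Gamma_j*K_{h_{j-1}}).$$
It depends only on $u,\xi_t,\dots,\xi_T$. Its norm is at most $CT$, and its Fourier transform vanishes on $[-\Omega/s_{t-1},\Omega/s_{t-1}]$. After conditioning on every $\xi_j$ except $\xi_{t-1}$, we may thus apply Lemma 5 to
$$Y=\mathbb E_u\int f(u,y_{t-1}+v)\,H_u(dv).$$
Moreover,
$$\|P_Tf-P_{t-1}f-Y\|\le CT\,\Pr\nolimits_u(u\text{ is not }T\text{-good}). \tag{B.8}$$

### B.5 Proofs of Theorems 1 and 2 and the Corollaries

*Proof of Theorem 2.* Let $\mathcal E$ be the whole probability space, and choose
$$b^2=2\log\Lambda,\qquad\Omega^2=32\Lambda^{2/(r-1)}\log\Lambda,\qquad\rho=\frac{c_0a}{b\Omega}.$$
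The inequality $1+xe^x\ge e^x$ gives $1+\Omega^2/(16(r-1))\ge\Lambda^{2/(r-1)}$. Lemma 5 then yields $\mathbb E\|Y\|^2\le CT^2/\Lambda$.

The probability in (B.8) is at most one and has expectation at most $2Te^{-b^2/2}=2T/\Lambda$. Hence (B.3) holds with $\Delta=CT^3/\Lambda$. A large enough constant in the definition of $\Lambda$ ensures $Tn\Delta\le c_1$, and Lemma 4 gives the first claim.

If $\log(1+n)\le r$, then $\Lambda^{1/(r-1)}\le CT^4$ and $\log\Lambda\le CT\log(2+n)$. This proves (3.1). ∎

*Completion of the proof of Theorem 1.* It remains to treat $r\ge4$ and $\eta^2n>1$. Constants may now depend on $r$ and $T$. Choose
$$b=\sqrt{10rT},\qquad\Omega=(\eta^2n)^{1/(r-1)},\qquad\rho=c'\eta/\Omega,$$
where $c'$ is small enough for (B.7). Let $\mathcal E$ be the event that $\|\xi_j\|\le b$ for $1\le j\le T$. It has probability at least $9/10$. On $\mathcal E$ every $u$ is $T$-good, so $P_Tf-P_{t-1}f=Y$.

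Fix every $\xi_j$ except $\xi_{t-1}$, with $\|\xi_j\|\le b$ for $j\ge t$. It suffices to bound $\mathbb E\|Y\|^2$ over an unrestricted Gaussian $\xi_{t-1}$.

For $j\ge t$ and every $h'>0$, we have $\|\Gamma_j*K_{h'}\|\le Cs_t/h'$. This follows from Lemma 6 when $h'\ge bs_t$, and from $\|\Gamma_j\|\le2$ otherwise. Therefore $\|H_u*K_{h'}\|\le Cs_t/h'$.

Put $h=h_{t-1}$. Since $H_u*K_{2h}=0$,
$$H_u=\sum_{k=0}^JH_u*(K_{2^{-k}h}-K_{2^{1-k}h})+(H_u-H_u*K_{2^{-J}h}).$$
The $k$th term has norm at most $C2^k\rho\Omega$, and its Fourier transform vanishes for $|\omega|\le2^{k-1}/h$. The remainder has bounded norm, and its transform vanishes for $|\omega|\le2^J/h$.

Apply Lemma 5 to each term, use Minkowski's inequality, and let $J\to\infty$. The remainder contributes nothing in the limit, so
$$(\mathbb E\|Y\|^2)^{1/2}\le C\sum_{k\ge0}2^k\rho\Omega\,(2^k\Omega)^{-(r-1)/2}\le C\rho\Omega\cdot\Omega^{-(r-1)/2}=\frac{Cc'}{\sqrt n}.$$
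The series converges because $r\ge4$. For small $c'$, Lemma 4 gives $\alpha^*\ge\rho^T/400$, and $\rho\asymp\rho_*$. ∎

*Proof of Corollary 1.* If $T\le\log(1/\alpha)$ rounds suffice, then (3.1) gives $\log(1/\alpha)\le CT\log\log(1/\alpha)$. Conversely, for $T\le\log(1/\alpha)$ and $n\ge r^6$, Theorem 3 gives $\alpha^*\le(C/r)^T$. The last claim is Theorem 3 with $T=1$ and $\eta=0$. ∎

*Proof of Corollary 2.* Use the laws from the proof of Theorem 2 with $\eta=1/4$, and let each user clip $y$ to $[-1,1]$. Suppose $\|\theta_T\|\le1$. Given any $u$, we then have $y=\langle u,\theta_T\rangle$ with probability at least $3/4$. By the triangle inequality,
$$\mathbb E|\langle u,w\rangle-y|-\mathbb E|\langle u,\theta_T\rangle-y|\ge\tfrac12\mathbb E|\langle u,w-\theta_T\rangle|\ge\frac{\|w-\theta_T\|}{4\sqrt r}.$$
Excess risk $\alpha$ thus gives an estimate of $\theta_T$ within $4\sqrt r\,\alpha$. Lemma 4 forces $4\sqrt r\,\alpha\ge\rho^T/100$, where $\rho\ge c/(T^6r)$. Taking logarithms proves the claim. ∎

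### B.6 The Lower Bound in Theorem 3

Let $\Theta$ have independent $\mathcal N(0,s^2)$ entries, with $s=1/(200\sqrt D)$. Then $\|\Theta\|\le1$ with probability at least $0.99$. Let $M$ be the transcript under the data law $P_\Theta$.

Draw $k=\lfloor r/2\rfloor$ additional points $Z=(u_j,\Theta^\top u_j)_{j\le k}$, which the protocol does not see. Let $\hat P$ be their empirical law after normalization, and let $M'$ be the transcript when the users' points are drawn independently from $\hat P$.

Given the public randomness, a transcript has probability $\prod_iP\ell_i$ under a data law $P$. Hence
$$\mathrm{KL}\big((\Theta,Z,M)\,\|\,(\Theta,Z,M')\big)=\sum_{i=1}^N\mathbb E[-\log V_i],\qquad V_i=\frac{\hat P\ell_i(\cdot\,;M)}{P_\Theta\ell_i(\cdot\,;M)}.$$
Given $(\Theta,M)$, the additional points are still independent with law $P_\Theta$. By (1.1), $V_i$ has mean one, variance at most $4\varepsilon^2/k$, and satisfies $V_i\ge1/e$. Since $-\log v\le1-v+(1-v)^2/v$, the relative entropy is at most $11n/k$, however many rounds are used.

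Suppose the protocol has error $\alpha$. By (B.1), it yields $\hat\Theta$ with $\|\hat\Theta(M)-\Theta\|\le4\alpha$ with probability at least $0.65$.

Given $Z$, the transcript $M'$ is independent of $\Theta$. The restriction of $\Theta^\top$ to $\operatorname{span}(u_1,\dots,u_k)^\perp$ is still Gaussian, with $p=(r-k)(D-r)$ independent coordinates of variance $s^2$. Success would locate this restriction within Frobenius distance $4\alpha\sqrt{\min(r-k,D-r)}$. This is at most $C\alpha s\sqrt p$, because $\max(r-k,D-r)\ge D/3$. By (B.2), $\hat\Theta(M')$ succeeds with probability at most $(C\alpha)^p$.

We may assume $C\alpha<1$. Applying the data processing inequality to the success event gives
$$\frac{11n}k\ge0.65\,p\log\frac1{C\alpha}-\log2.$$
Since $kp\ge r^2(D-r)/6$, we conclude that $\alpha\ge c\exp(-Cn/(r^2(D-r)))$.

The sample complexity statement follows by combining this bound with the upper bound at $T=\lceil\log_2(1/\alpha)\rceil$. ∎
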